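# The Price of Nonpreemption in a Large Call Center: Second-Order Analysis of the LP Bound

Claude

*Autonomous unpublished manuscript*

This paper studies a Markovian call center with several customer classes, several agent pools, abandonment, and doubly stochastic arrivals. We use the two-scale regime of Bassamboo, Harrison, and Zeevi, in which service is accelerated by a factor $\kappa$ and the number of agents is of order $N$. To first order, the minimal cost of staffing and routing is $\kappa N\varphi_*$, where $\varphi_*$ is computed by linear programming (LP), whether or not calls may be interrupted. We determine what it costs never to interrupt them. We assume that $N\to\infty$ with $N=O(\kappa)$; that the arrival rates are Lipschitz in time, stay in a compact positive range, and have a continuous occupation density; that penalties and service rates are generic; and that the LP staffing vector is unique and positive. The minimal cost over nonanticipating, nonpreemptive policies is then $\kappa N\varphi_*+(K/2+o(1))\kappa\log N$. The constant $K$ is an explicit integral over boundaries at which an activity leaves the optimal LP basis, and it is attained by a policy that does not observe the arrival rates. With preemption, the term of order $\kappa\log N$ is absent. In a single-pool center with $K>0$, no nonidling, nonpreemptive policy attains the optimal constant.

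*Subject classifications:* call centers; queueing; dynamic routing; staffing; nonpreemptive service; doubly stochastic arrivals; optimality gaps.

## 1. Introduction

This paper concerns a constraint under which almost every call center operates: an agent who has answered a call must finish it.

Bassamboo, Harrison, and Zeevi (2006), hereafter BHZ, derived an LP-based lower bound on the cost of staffing and routing in a multiclass/multipool center. Their bound lets the manager interrupt services freely, yet they showed that a nonpreemptive policy attains it to first order. It is natural to ask at what order the constraint begins to matter, and which features of the center determine its price.

The answer comes from the interaction of nonpreemption with random demand. As the arrival rates move, the LP solution passes through points where the flow on some activity falls to zero. Near such a point, part of the network is attached to the rest only through a thin stream of calls. A nonpreemptive manager can correct imbalances in that part quickly in one direction but only slowly in the other. The resulting cost is inversely proportional to the flow in the thin stream, and averaging over demand produces a logarithm.

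Let $\kappa$ be the acceleration factor, $N$ the scale of the number of agents, and $\kappa N\varphi_*$ the LP bound. Our contributions, all under Assumptions 1–4 of §3, are as follows.

(1) We prove that every choice of staffing and nonpreemptive routing costs at least $\kappa N\varphi_*+(K/2-o(1))\kappa\log N$, for an explicit constant $K$. This holds even if the whole path of arrival rates is known in advance (see Theorem 1).

(2) We construct a nonpreemptive discrete-review policy that attains this bound, using LP staffing and estimated arrival rates (see Theorem 2). The activity graph may contain cycles.

(3) We show that preemption reduces the excess to $O(\kappa(\log N)^{3/4})$. The price of nonpreemption is therefore $(K/2+o(1))\kappa\log N$ (see Theorem 3).

(4) For a single pool with $K>0$, we show that nonidling, nonpreemptive policies have a strictly larger constant (see Theorem 4).

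**Earlier Approaches and Related Work.** The staffing method is due to Harrison and Zeevi (2005), and BHZ proved it optimal up to $o(\kappa N)$. For one class and one pool, Bassamboo et al. (2010) showed that such staffing has a bounded optimality gap when the uncertainty in the arrival rate is of the order of its mean. Our constant $K$ vanishes in that case. We know of no earlier identification of the second-order term for nonpreemptive multiclass/multipool centers.

For fixed arrival rates, first-order optimal rules for overloaded systems are given by Atar et al. (2010) and Stolyar and Tezcan (2011). On the diffusion scale, preemptive and nonpreemptive control are equivalent for a single pool (Atar et al. 2004), and for tree networks under further conditions (Atar 2005). The effect studied here is invisible on both scales. A logarithmic gap is known for overloaded loss networks (Xie et al. 2025, Bray 2026), but its cause is different: it occurs at fixed, nondegenerate arrival rates because customers cannot wait.

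The work closest to our method is on dynamic matching. Bušić and Meyn (2014) solved a heavy-traffic bipartite matching problem with one bottleneck by a one-dimensional workload relaxation. The threshold and cost formulas in (11) below, and the use of the relaxation's value function, are taken from that analysis, which has its roots in inventory theory. Kerimov et al. (2024) showed that matching regret scales inversely with the distance from LP degeneracy, and He et al. (2026) obtained a related upper bound with abandonment. In those models supply is exogenous and arrival rates are fixed. Here the supply of free agents depends on past routing, and the rates move through the degenerate set.

We also borrow three devices. Virtual matches that may drive queues negative come from Nazari and Stolyar (2019). The leaf-to-root treatment of a tree follows Stolyar and Yudovina (2012). Reserves of idle agents appear in Gurvich et al. (2008).

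Section 2 formulates the problem, and §3 gives the parameter regime and a cost decomposition. Section 4 states the main results, §5 computes $K$ in two examples, and §6 concludes. The main results are proved in Appendix A and the lemmas in Appendix B.

## 2. Problem Formulation

There are $m$ classes, $r$ pools, and $n$ activities. In activity $j$, an agent of pool $k(j)$ serves a customer of class $i(j)$ at rate $\mu_j>0$. A waiting class $i$ customer abandons at rate $\gamma_i>0$, at a penalty $p_i>0$. Put $\Gamma=\operatorname{diag}(\gamma_i)$ and
$$(Rx)_i=\sum_{i(j)=i}\mu_jx_j,\qquad (Bx)_i=\sum_{i(j)=i}x_j,\qquad (Ax)_k=\sum_{k(j)=k}x_j.$$

Let $b\in\mathbb Z_+^r$ be the staffing vector, $Z_i(t)$ the class $i$ headcount, and $X_j(t)$ the number of services in progress in activity $j$. The system starts empty. The queue lengths and the numbers of idle agents are
$$Q=Z-BX\ge0,\qquad I=b-AX\ge0. \tag{1}$$

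**Controls.** The arrival rate process $\lambda(\cdot)$ is random, and $b$ is chosen before it is revealed. We work with a filtration in which the whole path of $\lambda$ is measurable at time zero. Arrivals, service completions, and abandonments are counting processes without common jumps, with intensities $\lambda_i(t)$, $\mu_jX_j(t-)$, and $\gamma_iQ_i(t-)$.

A *policy* is an adapted $\mathbb Z^n_+$-valued process $X$, right continuous with left limits, that satisfies (1). It is *nonpreemptive* if, for each $j$, the sum of $X_j$ and the cumulative completions of activity $j$ is nondecreasing. The increments of this sum are called *starts*.

**Discussion.** Unlike BHZ, we exclude foreknowledge of individual events, and we record completions by activity so that nonpreemption can be defined. Letting the manager know the path of $\lambda$ strengthens the lower bounds. The policies we construct use only observed events.

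## 3. The Parameter Regime and a Cost Decomposition

**A Family of Systems.** In the $\kappa$th system of BHZ, the arrival rates on $[0,T]$ are $f(\kappa)\Lambda(\cdot)$. Service rates, abandonment rates, and the personnel cost vector $c$ are multiplied by $\kappa$. We put $N=f(\kappa)/\kappa$ and stretch time by the factor $\kappa$. Service and abandonment rates are then fixed, $\lambda(t)=N\Lambda(t/\kappa)$, and the expected cost is
$$\mathcal J^\kappa=\kappa\,c\cdot b+\mathbb E\int_0^{\kappa T}p\cdot\Gamma Q(t)\,dt. \tag{2}$$
The LP and the staffing objective of BHZ are
$$\pi(\lambda,b)=\min\{p\cdot\Gamma q:\ Rx+\Gamma q=\lambda,\ Ax\le b,\ x\ge0,\ q\ge0\}, \tag{3}$$
$$\varphi(b)=c\cdot b+\mathbb E\int_0^T\pi(\Lambda(t),b)\,dt,\qquad \varphi_*=\min_{b\ge0}\varphi(b). \tag{4}$$

**Assumption 1.** $N\to\infty$ and $N=O(\kappa)$ as $\kappa\to\infty$.

**Assumption 2.** The paths of $\Lambda$ have a common Lipschitz constant and lie in a compact box $\mathcal B\subset(0,\infty)^m$. The measure $\mathbb E\int_0^T\mathbf 1\{\Lambda(t)\in\cdot\}\,dt$ has a continuous density $\rho$ on $\mathbb R^m$.

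**Assumption 3.** The convex function $\varphi$ has a unique minimizer $b_*$, and all components of $b_*$ are positive.

Assumption 1 includes the scaling $f(\kappa)=\kappa^2$ simulated by BHZ. Assumption 2 holds, for example, if positive Lipschitz daily profiles are multiplied by a random vector whose density is continuous and compactly supported in $(0,\infty)^m$.

**Prices and Forests.** By LP duality,
$$\pi(\lambda,b)=\max\{y\cdot\lambda-w\cdot b:\ 0\le y\le p,\ w\ge0,\ w_{k(j)}\ge\mu_jy_{i(j)}\text{ for all }j\}. \tag{5}$$
At a vertex of this polyhedron $w$ is determined by $y$, so we name the vertex $y$. Its *cell* $C_y(b)$ is the set of $\lambda\ge0$ for which it is optimal.

Regard classes and pools as nodes, and activities as edges. Given a vertex, a node is *priced* if its $y_i$ or $w_k$ is positive, and an activity is *tight* if $w_{k(j)}=\mu_jy_{i(j)}$. A tight activity joins two priced nodes or two unpriced nodes. An unpriced pool is adjacent only to unpriced classes. A class with $y_i=p_i$ is a *root*.

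**Assumption 4.** For every vertex $y$, the priced nodes and the tight activities among them form a forest with exactly one root in each tree.

Every component contains a root, since otherwise its prices could be scaled both up and down. A cycle or a second root forces a multiplicative identity among the $p_i$ and $\mu_j$. Hence Assumption 4 holds for almost every $(p,\mu)$, whatever the activity graph. We write $F_y$ for the edge set of the forest.

Define the *stock* at a node by $S_i=Q_i$ for classes and $S_k=I_k$ for pools. Its unit cost is $h_i=\gamma_i(p_i-y_i)$ or $h_k=w_k$. The *waste* is
$$G_y=\sum_vh_vS_v+\sum_j(w_{k(j)}-\mu_jy_{i(j)})X_j\ \ge0, \tag{6}$$
and substitution gives
$$p\cdot\Gamma Q=(y\cdot\lambda-w\cdot b)+G_y-y\cdot(\lambda-RX-\Gamma Q). \tag{7}$$
In particular, $\lambda\in C_y(b)$ if and only if some feasible point of (3) has zero waste. In that case every optimal point has zero waste.

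**Cost Decomposition.** Divide $[0,\kappa T]$ into periods $[t_l,t_{l+1})$, $l\ge0$, of a common length $L\in[\sqrt N,2\sqrt N]$. By Assumptions 1 and 2, $\lambda(t)$ varies by $O(\sqrt N)$ in a period. Let $\lambda_l$ be any nonnegative vector, measurable at time $t_l$, such that for a fixed constant $C$,
$$|\lambda_l-\lambda(t)|\le C\sqrt N\quad\text{throughout period }l. \tag{8}$$
Here and below $|\cdot|$ is the $\ell^1$ norm. Let $y_l$ be an optimal vertex for $(\lambda_l,b)$, and write $G(t)=G_{y_l}(t)$ in period $l$.

**Proposition 1.** *Under Assumptions 1 and 2, uniformly over staffing vectors and policies,*
$$\mathcal J^\kappa=\kappa N\varphi(b/N)+\mathbb E\int_0^{\kappa T}G(t)\,dt+O(\kappa). \tag{9}$$

## 4. Main Results

### 4.1. A Second-Order Lower Bound

Fix a vertex $y$ and an edge $e\in F_y$. Deleting $e$ separates a subtree $\mathcal T_e$ from its root. Let $v(e)$ be the endpoint of $e$ in $\mathcal T_e$. For $v\in\mathcal T_e$, put $\varepsilon_{ev}=1$ if $v$ and $v(e)$ are both classes or both pools, and $\varepsilon_{ev}=-1$ otherwise. The *workload* of the subtree is
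$$W_e=\sum_{v\in\mathcal T_e}\varepsilon_{ev}S_v. \tag{10}$$
A start on $e$ lowers $W_e$ by one. Starts on other tight activities leave it unchanged.

A point of (3) with zero waste satisfies $(Rx)_i=\lambda_i$ and $(Ax)_k=b_k$ at all priced nodes other than roots. Solving from the leaves upward expresses $x_e$ as a linear function of the $\lambda_i$ and $b_k$ in $\mathcal T_e$, with all coefficients nonzero. Let $\nu_e(\lambda,b)=\mu_ex_e$ be the *flow* on $e$, and let $a_e(\lambda)$ be the total arrival rate of the classes in $\mathcal T_e$.

Call $e$ *inner* if $\mathcal T_e$ has more than one node. For such an edge put
$$h_e^\pm=\min\{h_v:v\in\mathcal T_e,\ \varepsilon_{ev}=\pm1\},\qquad z_e=\log\Bigl(1+\frac{h_e^-}{h_e^+}\Bigr),\qquad \theta_e=h_e^+z_e. \tag{11}$$
Our constant is
$$K=\sum_y\ \sum_{\text{inner }e\in F_y}\frac{\theta_e}{\|\nabla_\lambda\nu_e\|_2}\int_{C_y(b_*)\cap\{\nu_e(\cdot,b_*)=0\}}a_e(\lambda)\rho(\lambda)\,d\mathcal H^{m-1}(\lambda), \tag{12}$$
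where $\mathcal H^{m-1}$ is surface measure. It is positive unless $\rho$ vanishes almost everywhere on these boundary pieces.

**Theorem 1.** *Under Assumptions 1–4, every sequence of staffing vectors and nonpreemptive policies satisfies*
$$\liminf_{\kappa\to\infty}\frac{\mathcal J^\kappa-\kappa N\varphi_*}{\kappa\log N}\ge\frac K2.$$

The following heuristic explains the formula. When $\nu_e$ is small, $W_e$ resembles a Brownian motion with drift $\nu_e$ and variance $2a_e$ that the manager can push only downward. Under a barrier rule, its distance below the barrier is exponential with mean $a_e/\nu_e$. The best barrier is $z_ea_e/\nu_e$, and it costs $\theta_ea_e/\nu_e$ per unit time. This description applies for $\sqrt N\ll\nu_e\ll N$, and the integral of $d\nu/\nu$ over that range is $\frac12\log N$.

### 4.2. A Policy That Attains the Bound

Take $b=\lfloor Nb_*\rfloor$, and define three scales:
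$$d_1=\sqrt N(\log N)^{1/2},\qquad d_2=\sqrt N(\log N)^{2/3},\qquad d_3=\sqrt N(\log N)^{3/4}.$$
Call $\lambda$ *regular* if the closed sup-norm ball of radius $d_3$ about it lies in one cell. BHZ (Proposition 2) show that (3) has an optimal allocation $x=\phi(\lambda,b)$ that is Lipschitz on $\mathbb R_+^m\times\mathbb R_+^r$.

At the start of period $l\ge1$, divide the previous period's arrival counts by $L$ and project the result on $N\mathcal B$. Call this estimate $\hat\lambda_l$. If it is regular, form $\bar\lambda$ by adding $d_3$ to the components of the unpriced classes. Otherwise put $\bar\lambda=\hat\lambda_l$. Set
$$\bar x=\phi(\bar\lambda,b),\qquad \bar q=\Gamma^{-1}(\bar\lambda-R\bar x),\qquad \zeta=Z-B\bar x-\bar q,\qquad H=\sum_j(X_j-\bar x_j)^+.$$
Let $\zeta_P$ be the restriction of $\zeta$ to the priced classes. The policy combines two rules, with ties broken in a fixed order.

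**The quota rule.** Start a service on activity $j$ whenever a customer and an agent are available and $X_j+1\le\bar x_j$.

**The workload rule.** This rule governs the priced classes from some time $\sigma$ and uses only the edges of $F_y$. Let $\Psi_e(t)$ be the workload $W_e$ at the moment of switching, plus its later changes due to arrivals, completions, and abandonments. Given integer barriers $\beta_e(t)$, define the cumulative *orders* on $e$ and the *virtual workload* by
$$\hat Y_e(t)=\sup_{\sigma\le s\le t}\bigl(\Psi_e(s)-\beta_e(s)\bigr)^+,\qquad \hat W_e=\Psi_e-\hat Y_e. \tag{13}$$
Each order is executed, as a start on $e$, as soon as both endpoints of $e$ have positive stock.

An inner edge $e^*$ is the *bottleneck* if $\nu_e\ge4\nu_{e^*}$ at $\hat\lambda_l$ for every other $e\in F_y$. If there is no bottleneck, all barriers are zero, as is the target stock vector $S^\circ$. Otherwise, put $\beta_{e^*}=\lfloor z_{e^*}a_{e^*}/\nu_{e^*}\rfloor$. Let $S^\circ(t)$ place $\hat W_{e^*}(t)^+$ units at a fixed node attaining $h_{e^*}^+$, place $\hat W_{e^*}(t)^-$ units at a fixed node attaining $h_{e^*}^-$, and vanish elsewhere. For $e\ne e^*$, put
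$$\beta_e(t)=\sum_{v\in\mathcal T_e}\varepsilon_{ev}S^\circ_v(t).$$
The other edges thus move the bottleneck's imbalance to the nodes where it is cheapest to hold.

**Combining the rules.** If $\hat\lambda_l$ is not regular, use the quota rule throughout the period. If it is regular, the unpriced classes use the quota rule throughout, and the priced classes proceed as follows.

- Use the quota rule until the first time $\sigma$ at which $|\zeta_P|+H\le d_1$.
- Use the workload rule until the first time $\tau$ at which $|\zeta_P|+\sum_e|\hat W_e|>d_2$.
- Discard any pending orders and return to the quota rule.

Both times are capped at the end of the period. In period 0, start nothing before time 1. Then use the quota rule, with $\bar\lambda$ equal to the arrival counts of $[0,1]$ projected on $N\mathcal B$.

**Theorem 2.** *Under Assumptions 1–4, this nonpreemptive policy, with staffing $\lfloor Nb_*\rfloor$, has cost*
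$$\mathcal J^\kappa=\kappa N\varphi_*+\bigl(K/2+o(1)\bigr)\kappa\log N.$$
*The infimum $V^\kappa_{\rm np}$ of the cost over staffing vectors and nonpreemptive policies has the same expansion.*

### 4.3. The Roles of Preemption and Idling

Let $V^\kappa_{\rm p}$ be the infimum of the cost over all staffing vectors and policies.

**Theorem 3.** *Under Assumptions 1–4, $V^\kappa_{\rm p}=\kappa N\varphi_*+O(\kappa(\log N)^{3/4})$. Consequently,*
$$V^\kappa_{\rm np}-V^\kappa_{\rm p}=\bigl(K/2+o(1)\bigr)\kappa\log N.$$

For a single pool, call a policy *nonidling* if no agent is idle while a customer waits. Let $K'$ be given by (12) with $h_e^-$ in place of $\theta_e$. Since $\theta_e<h_e^-$, we have $K'>K$ whenever $K>0$.

**Theorem 4.** *If Assumptions 1–4 hold and $r=1$, then the bound of Theorem 1 holds with $K'$ in place of $K$ for nonidling, nonpreemptive policies.*

## 5. Examples

Consider first one pool and two classes with $p_1\mu_1>p_2\mu_2$. The only inner edge joins the root, class 2, to the pool. It has
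$$W_e=I-Q_1,\qquad \nu_e=\mu_2\Bigl(b-\frac{\lambda_1}{\mu_1}\Bigr),\qquad h_e^+=p_2\mu_2,\qquad h_e^-=\gamma_1\Bigl(p_1-\frac{p_2\mu_2}{\mu_1}\Bigr).$$
Writing $\rho_1$ for the first marginal of $\rho$, we obtain
$$K=p_2\mu_1^2\,b_*\,\rho_1(\mu_1b_*)\log(1+h_e^-/h_e^+).$$
The price of nonpreemption is paid when class 1 alone almost fills the center. The workload rule then holds about $z_e\lambda_1/\nu_e$ agents in reserve before it answers a class 2 call. When $K>0$, Theorem 4 shows that nonpreemptive static priority has an excess cost that is asymptotically larger by at least the factor $x/\log(1+x)$, where $x=h_e^-/h_e^+$.

Next take the two-class/two-pool network in §5 of BHZ, but with demand and personnel costs satisfying Assumptions 2 and 3. Pool 1 serves class 1, and pool 2 serves both classes. All service rates are one, $\gamma=(0.2,1)$, and $p=(4,1)$. Only the vertex $y=(1,1)$ has inner edges. Their flows are $b_1+b_2-\lambda_1$ and $\lambda_1-b_1$. With $b=b_*$,
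$$K=(b_1+b_2)\log\tfrac85\int_0^\infty\rho(b_1+b_2,s)\,ds+\tfrac35\,b_1\log\tfrac83\int_{b_2}^\infty\rho(b_1,s)\,ds.$$
The first term is the cost of protecting class 1 when it nearly fills both pools. The second arises when class 1 barely overflows its own pool. There the policy lets a class 1 queue form before it calls on pool 2.

## 6. Concluding Remarks

The second-order cost depends on demand only through $b_*$ and the occupation density on certain cell boundaries. Attaining it requires no correction to the LP staffing vector.

We use $N=O(\kappa)$ to limit the movement of demand within a period and to absorb end effects of order $N$. Our results do not cover larger $N$, the ties excluded by Assumption 4, or demand confined to a lower-dimensional set. The error terms are only slightly smaller than the logarithmic term, and we make no claim about accuracy at a given system size. It remains open how $K$ changes when individual arrivals can be foreseen.

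## Appendix A. Proofs of the Main Results

All estimates are for large $\kappa$. The positive constants $C$ and $\delta$ may change from line to line. They do not depend on $\kappa$, the period, the policy, or the path of $\Lambda$, and the $o(1)$ terms are uniform over periods and paths. We write $U\lesssim V$ for $U\le CV$. The *drift* of a process is the rate of its compensator. Integrals without limits run over the period under discussion, and $\mathbb E_l$ is conditional expectation at time $t_l$.

**Proof of Proposition 1.** The total headcount rises at rate at most $CN$ and falls at rate at least $\delta|Z|$. Hence, under every policy,
$$\mathbb E\bigl[|Z(t)|^2\mid\Lambda\bigr]\lesssim N^2. \tag{14}$$
Call the finitely many hyperplanes $(y-y')\cdot\lambda=(w-w')\cdot b$, for distinct vertices, the *tie planes*. Since $\rho$ is bounded with compact support, uniformly in $b$,
$$\mathbb E\bigl[\text{time spent by $\lambda(\cdot)$ within distance $d$ of the tie planes}\bigr]\lesssim\kappa d/N. \tag{15}$$

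Call period $l$ *exposed* if $\lambda(t_l)$ is within $C_1\sqrt N$ of a tie plane. This event depends only on $\Lambda$. For large $C_1$, in an unexposed period a single vertex is uniquely optimal at $\lambda_{l-1}$, at $\lambda_l$, and at every $\lambda(t)$ of the period. An exposed period stays within $O(\sqrt N)$ of a tie plane, so by (15) the expected number of exposed periods is $O(\kappa/N)$.

Now integrate (7) with $y=y_l$. Its first term equals $\pi(\lambda(t),b)$ in unexposed periods and differs from it by $O(\sqrt N)$ in exposed ones. Together with the personnel cost, it contributes $\kappa N\varphi(b/N)+O(\kappa)$. The last term contributes $-\sum_l\mathbb E[y_l\cdot(Z(t_{l+1})-Z(t_l))]$. Summation by parts leaves one terminal term and at most one term for each exposed period. By (14), their total is $O(N+\kappa)=O(\kappa)$. □

**Proof of Theorem 1.** Step 1 reduces the problem to single periods, Step 2 constructs a test function, and Step 3 applies it.

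*Step 1.* We may pass to a subsequence on which $\mathcal J^\kappa\le\kappa N\varphi_*+C\kappa\log N$. Proposition 1 then gives $\varphi(b/N)\to\varphi_*$, so $b/N\to b_*$. Since $\varphi(b/N)\ge\varphi_*$, it remains to bound the expected waste from below.

For regular $\lambda$ with vertex $y$, define
$$g(\lambda)=\sum_{\text{inner }e\in F_y}\frac{\theta_ea_e}{\nu_e},\qquad g_0(\lambda)=1+\sum_{e,e'\in F_y,\ e\ne e'}\frac N{\max(\nu_e,\nu_{e'})}.$$
Put $g=g_0=0$ at irregular points.

**Lemma 1.** *If $b/N\to b_*$ and (8) holds, then*
$$\mathbb E\sum_lLg(\lambda_l)=\bigl(K/2+o(1)\bigr)\kappa\log N,\qquad \mathbb E\sum_lLg_0(\lambda_l)\lesssim\kappa,$$
*and the expected total length of the periods with irregular $\lambda_l$ is $O(\kappa d_3/N)$.*

Fix a period with regular $\lambda_l$, and let $(\bar x,\bar q)$ be optimal for $\lambda_l$. Regularity gives $d_3\lesssim\nu_e\lesssim N$ on the forest and $\bar q_i\gtrsim d_3$ at the roots. Inner edges have $a_e$ of order $N$, and the other edges have $\nu_e$ of order $N$. Define $\zeta_P$ as in §4.2, and put
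$$\omega=\sum_{v\text{ priced, not a root}}|S_v|+\sum_{j\text{ not tight}}X_j,\qquad \Delta=|\zeta_P|+\omega+\sqrt N.$$
Note that $\omega\lesssim G$. The next lemma shows that a policy can alter the supply of free agents only by incurring waste.

**Lemma 2.** *The following hold during the period, under any policy.*

(a) *The deviations $X_e-\bar x_e$ for $e\in F_y$, and $Q_i-\bar q_i$ for priced $i$, are $O(|\zeta_P|+\omega)$. This remains true for states that satisfy the equalities in (1) but have negative stocks.*

(b) *Let $M$ be the martingale part of $\zeta_P$. There is a matrix $\Xi$, depending only on $y$, such that $\|e^{-\Xi t}\|\lesssim e^{-\delta t}$ and, for $s\le t$,*
$$|\zeta_P(t)|\lesssim e^{-\delta(t-s)}|\zeta_P(s)|+\sqrt N+\int_s^te^{-\delta(t-s')}\omega(s')\,ds'+\Bigl|\int_s^te^{-\Xi(t-s')}dM(s')\Bigr|.$$

(c) *Arrivals, completions, and abandonments change $W_e$ by $\pm1$ at rates $\alpha^\pm$ that satisfy $\alpha^+-\alpha^-=\nu_e+O(\Delta)$ and $\alpha^++\alpha^-=2a_e+O(\nu_e+\Delta)$.*

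*Step 2.* For a Lipschitz function $h\ge0$, put
$$J(z)=\int_0^\infty h(z-s)e^{-s}ds,\qquad \theta[h]=\inf_zJ(z),$$
and choose $\chi$ with $\chi'=\theta[h]-J$. The function $J$ is Lipschitz and $J'=h-J$. Therefore $\chi'\le0$, $\chi''$ is bounded and Lipschitz, and $\chi'+\chi''=\theta[h]-h$.

Fix an inner edge $e$, write $u=a_e/\nu_e\gtrsim1$, and let $\Phi(W)=(u^2/\nu_e)\chi(W/u)$. Then
$$\Phi'(W)=(u/\nu_e)\chi'(W/u),\qquad \Phi''(W)=\chi''(W/u)/\nu_e,$$
and $\Phi''$ has Lipschitz constant $O(1/N)$. Taylor's formula and Lemma 2(c) give
$$\sum_\pm\alpha^\pm[\Phi(W\pm1)-\Phi(W)]=u\theta[h]-uh(W/u)+O\Bigl(1+\frac{u\Delta}{\nu_e}\bigl(1+|\chi'(W/u)|\bigr)\Bigr). \tag{16}$$

Let $\bar h_e(z)=\max(h_e^+z,-h_e^-z)$. By (6) and (10), $G\ge\bar h_e(W_e)$. For $h=\bar h_e$, direct computation shows that $J$ is minimized at $z_e$ and that $\theta[\bar h_e]=\theta_e$.

*Step 3.* Take $\lambda_l=\lambda(t_l)$ and condition on $\Lambda$. In a regular period, let $e$ be the inner edge of smallest flow. If there is none, then $g(\lambda_l)=0$ and (18) below is trivial.

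Use $h=\min(\bar h_e,\ell)$ for a fixed level $\ell$, on which the constants may now depend. As $\ell\uparrow\infty$, the corresponding functions $J$ are continuous and increase, and their minimizers stay in a compact set. Thus $\theta[h]\uparrow\theta_e$. For fixed $\ell$, $\chi'$ is bounded, so $|\Phi'|\lesssim u/\nu_e$.

Starts on $e$ lower $W_e$ and hence cannot lower $\Phi(W_e)$. Other tight starts do not change it. Because the policy is nonpreemptive, the only other controlled changes are nontight starts. Their expected number in the period is $O(N+\mathbb E\int\omega)$, since each such service either ends in the period or is in progress at its end. By (14), the expected net change of $\Phi(W_e)$ is $O(Nu/\nu_e)$. Dynkin's formula and (16) now yield
$$\mathbb E\int G\ge Lu\theta[h]-CL-C\frac u{\nu_e}\Bigl(N+\mathbb E\int\Delta\Bigr). \tag{17}$$

The stochastic integral in Lemma 2(b) has second moment $O(N)$. Integrating that bound gives $\mathbb E\int\Delta\lesssim N+\mathbb E\int G$. Moreover, $u/\nu_e\lesssim N/d_3^2=o(1)$ and $N/\nu_e=o(L)$. Hence (17) implies
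$$\mathbb E\int G\ge Lu(\theta[h]-o(1))-CL.$$
The terms of $g$ for the other inner edges are $O(g_0)$. For every $\eta>0$, a suitable $\ell$ therefore gives
$$\mathbb E\Bigl[\int G\Bigm|\Lambda\Bigr]\ge L\bigl[(1-\eta)g(\lambda_l)-C_\eta g_0(\lambda_l)\bigr]. \tag{18}$$
Sum over periods, apply Lemma 1, and let $\eta\downarrow0$. □

**Proof of Theorem 2.** Since $\varphi$ is Lipschitz, rounding $Nb_*$ costs $O(\kappa)$. By Proposition 1 and Theorem 1, it suffices to bound the expected waste from above. Step 1 treats the quota rule, Steps 2–4 treat the workload rule, and Step 5 collects the estimates.

*Step 1.* Call period $l\ge1$ *good* if $|\hat\lambda_l-\lambda(t_l)|\le C_0\sqrt N$. For large $C_0$, Poisson tail bounds show that this fails with probability $O(e^{-\delta\sqrt N})$. Put $\lambda_l=\hat\lambda_l$ in good periods. Put $\lambda_l=\lambda(t_l)$ in the others and in period 0. Then (8) holds.

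By (14) and the Cauchy–Schwarz inequality, the failure event contributes $O(1)$ to a period's expected waste and to the expected final value of $|\zeta|+H$. We may therefore confine attention to period 0 and good periods. Let $D_l$ be the value of $|\zeta|+H$ at the start of period $l$.

**Lemma 3.** *Consider either of two situations:* (i) *all classes follow the quota rule, $\mathcal I$ is any set of classes, and $H'=H$;* (ii) *the period is regular, $\mathcal I$ is the set of unpriced classes, and $H'$ is the part of $H$ due to their activities. For a suitable constant $C_2\ge1$, let*
$$\mathcal V=\sum_{i\in\mathcal I}(\zeta_i^2+N)^{1/2}+C_2H'.$$

(a) *For $i\in\mathcal I$, $\ |Q_i-\bar q_i|+\sum_{i(j)=i}|X_j-\bar x_j|\lesssim|\zeta_i|+H'+1$.*

(b) *$H'$ is nonincreasing, and the drift of $\mathcal V$ is at most $-\delta\mathcal V+C\bigl(\sqrt N+\sum_{i\in\mathcal I}|\lambda_i(t)-\bar\lambda_i|\bigr)$.*

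(c) *In situation* (ii), *in a good period, $\mathbb E_l\int\sum_{i\in\mathcal I}Q_i\lesssim D_l+\sqrt N$.*

The waste is affine in $(X,Q)$ and vanishes at optimal solutions for $\lambda_l$. When all classes follow the quota rule and $\mathcal I$ contains them all, Lemma 3(a) and the Lipschitz property of $\phi$ give $G\lesssim\mathcal V+|\bar\lambda-\lambda_l|$. In period 0 we have $\mathbb E|\bar\lambda-\lambda(t)|\lesssim\sqrt N$, so Lemma 3(b) bounds the expected waste by $O(N)$. In an irregular period it gives
$$\mathbb E_l\int G\lesssim D_l+L\sqrt N. \tag{19}$$

Now fix a regular period. The vector $\bar\lambda$ lies in the cell of $\lambda_l$ and has the same priced components. Thus $(\bar x,\bar q)$ has zero waste and agrees, at the priced nodes, with the solution used in Lemma 2. Lemma 3(c) bounds the waste due to unpriced queues. Call the remaining waste $G_P$, so that $G_P\lesssim\omega$.

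Nontight activities have quota zero. The idleness of a priced pool is at most $\sum_{e\in F_y}|X_e-\bar x_e|$. Under the quota rule, therefore,
$$\omega\lesssim|\zeta_P|+H+1. \tag{20}$$
Let $\mathcal V_P$ be the function in situation (i) for the priced classes. Before $\sigma$ we have $\mathcal V_P\ge d_1\gg\sqrt N$, so its drift is at most $-\delta\mathcal V_P$. Hence
$$\mathbb E_l\int_{t_l}^\sigma G_P\lesssim D_l+\sqrt N. \tag{21}$$

*Step 2.* Suppose the workload rule starts, and condition on the history at $\sigma$. By (20), all workloads and barriers are then $O(d_1)$. The nontight $X_j$ total at most $d_1$ and receive no starts.

Let $P_e$ be the number of pending orders on $e$, and put $U_e=\beta_e-\hat W_e\ge0$. Executing all pending orders would produce the virtual stocks $\hat S_v=S_v-\sum_{e\ni v}P_e$, whose workloads are the $\hat W_e$. The map (10) from nonroot priced stocks to workloads is triangular and invertible. The workloads of $S^\circ$ are $\hat W_{e^*}$ on $e^*$ and $\beta_e$ on the other edges. On the nonroot priced nodes we thus have
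$$|\hat S-S^\circ|\lesssim\sum_{e\ne e^*}U_e.$$
When there is no bottleneck, such sums run over all of $F_y$, and terms referring to $e^*$ are omitted.

Before $\tau$, Lemma 2(a) applied to the virtual state gives $\hat S_i=\bar q_i+O(d_2)>0$ at each root. Every edge with a pending order has an endpoint $v$ with $S_v=0$. This endpoint is not a root, and $\sum_{e\ni v}P_e=\hat S_v^-$. Since $S^\circ\ge0$, it follows that $\sum_eP_e\le|\hat S-S^\circ|$. Consequently, on $[\sigma,\tau)$,
$$G_P\le\bar h_{e^*}(\hat W_{e^*})+C\sum_{e\ne e^*}U_e+C\sum_{j\text{ not tight}}X_j,\qquad \omega\lesssim\sum_e|\hat W_e|+d_1. \tag{22}$$
In particular $\Delta\lesssim d_2=o(\nu_e)$, and all event rates at priced nodes are $O(N)$.

Let $M_e$ be the martingale part of $\Psi_e$. By Lemma 2(c), for $\sigma\le s\le t\le\tau$,
$$\Psi_e(t)-\Psi_e(s)=(1+o(1))\nu_e(t-s)+M_e(t)-M_e(s).$$
Each moving barrier is a 1-Lipschitz function of $\hat W_{e^*}$. Also,
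$$|\hat W_{e^*}(t)-\hat W_{e^*}(s)|\le\sup_{s\le s'\le t}|\Psi_{e^*}(t)-\Psi_{e^*}(s')|.$$
For an increase this is immediate. For a decrease, take $s'$ to be the last order time in $(s,t]$, or $s$ if there is none.

For a martingale $M'$, define
$$\Upsilon_e(M',t)=\sup_{\sigma\le s\le t}\bigl\{|M'(t)-M'(s)|-\nu_e(t-s)/5\bigr\}.$$
Because $\nu_{e^*}\le\nu_e/4$ whenever $\beta_e$ moves, the increment of $\beta_e-\Psi_e$ over $[s,t]$ is at most
$$-\nu_e(t-s)/5+\Upsilon_e(M_e,t)+\Upsilon_e(M_{e^*},t).$$
By (13), $U_e(t)$ is the larger of $\beta_e(t)-\Psi_e(t)$ and the supremum of these increments. Thus, for every $e\in F_y$ and $t\in[\sigma,\tau]$,
$$U_e(t)\le\bigl(Cd_1-\nu_e(t-\sigma)/5\bigr)^++\Upsilon_e(M_e,t)+\Upsilon_e(M_{e^*},t). \tag{23}$$

*Step 3.* We show that the workload rule stops early with probability at most $1/N$. A martingale increment with jumps bounded by one and predictable variation at most $V$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2x))$ (van de Geer 1995). Apply this to the compensated event counts at the priced nodes, stopped at $\tau$, for all pairs of points in a grid of mesh $1/N$. Within a grid cell, the counts are monotone and their compensators move by $O(1)$. With probability at least $1-1/N$, it follows that
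$$|M'(t)-M'(s)|\lesssim\sqrt{N(t-s)\log N}+\log N,\qquad\sigma\le s\le t\le\tau, \tag{24}$$
for $M'=M$ and every $M'=M_e$.

On this event, each $\Upsilon_e$ is $O(N\log N/\nu_e+\log N)=O(d_1)$. By (23), all $U_e$, and hence all $\hat W_e$, are $O(d_1)$ on $[\sigma,\tau]$. By (22), $\omega\lesssim d_1$ before $\tau$. Integration by parts gives
$$\int_\sigma^te^{-\Xi(t-s)}dM(s)=e^{-\Xi(t-\sigma)}(M(t)-M(\sigma))+\int_\sigma^t\Xi e^{-\Xi(t-s)}(M(t)-M(s))\,ds,$$
which is $O(d_1)$ by (24). Lemma 2(b) then gives $|\zeta_P|\lesssim d_1$ on $[\sigma,\tau]$. Since $d_1=o(d_2)$, the stopping threshold is not reached.

If the rule does stop early, then $\mathcal V_P(\tau)\lesssim N$. By Lemma 3(b) and (20), the remaining integral of $G_P$ and the final value of $\mathcal V_P$ both have conditional expectation $O(N)$. Early stopping thus contributes $O(1)$ to each expectation.

*Step 4.* We integrate the bound on $G_P$ in (22). The nontight services contribute $O(d_1)$ in expectation. The first term of (23) contributes $O(d_1^2/\nu_e)=O(d_3)$.

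The process $\Upsilon_e(M',\cdot)$ is the larger of the reflections at zero of the two processes $\pm M'(t)-\nu_et/5$, started from zero at $\sigma$. For either reflection $\xi$,
$$\xi(\tau)^2\le\pm2\int_\sigma^\tau\xi(t-)\,dM'(t)-\frac{2\nu_e}5\int_\sigma^\tau\xi(t)\,dt+[M'](\tau)-[M'](\sigma).$$
Taking expectations gives $\mathbb E\int_\sigma^\tau\xi\lesssim LN/\nu_e$.

Furthermore, $\sum_{e\ne e^*}N/\nu_e\lesssim g_0$. This is clear when there is a bottleneck. Otherwise each inner edge $e$ has another edge $e'$ with $\nu_{e'}<4\nu_e$, and edges that are not inner have $N/\nu_e\lesssim1$. The $U_e$ in (22) therefore contribute $O(Lg_0+d_3)$.

For the bottleneck, use the function $\Phi$ of (16) with $e=e^*$ and the untruncated $h=\bar h_{e^*}$. The process $\hat W_{e^*}$ has the jumps of $\Psi_{e^*}$, except that upward jumps from $\beta_{e^*}$ are suppressed. Both $\Phi'$ and $\Phi''$ vanish at $uz_{e^*}$, so $|\Phi(\beta_{e^*}+1)-\Phi(\beta_{e^*})|\lesssim1/N$. The suppression thus changes the drift by $O(1)$.

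Also, $u|\chi'(W/u)|\lesssim u+\bar h_{e^*}(W)$ and $\Delta/\nu_{e^*}=o(1)$. By (16), the drift of $\Phi(\hat W_{e^*})$ is at most
$$(1+o(1))\theta_{e^*}u-(1-o(1))\bar h_{e^*}(\hat W_{e^*})+C.$$
Since $\Phi$ is nonincreasing and $u\lesssim d_1$,
$$\Phi(\hat W_{e^*}(\sigma))-\Phi(\hat W_{e^*}(\tau))\le\Phi(\hat W_{e^*}(\sigma))-\Phi(\beta_{e^*})\lesssim d_1^2/\nu_{e^*}\lesssim d_3.$$
Dynkin's formula gives $\mathbb E\int_\sigma^\tau\bar h_{e^*}(\hat W_{e^*})\le(1+o(1))L\theta_{e^*}u+Cd_3$. Combining these bounds with (21), Step 3, and Lemma 3(c), we obtain, in a regular period,
$$\mathbb E_l\int G\le L\bigl[(1+o(1))g(\lambda_l)+Cg_0(\lambda_l)\bigr]+C(D_l+d_3). \tag{25}$$

*Step 5.* We claim that $\mathbb ED_l\lesssim d_3$ for all $l\ge1$. The targets $(\bar x,\bar q)$ change by $O(d_3)$ in expectation between periods. It is therefore enough to bound the expected value of $|\zeta|+H$ at the end of a period by $O(d_3)$. Its expected initial value is $O(N)$ by (14).

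Lemma 3(b) gives the bound $O(Ne^{-\delta L}+d_3)$ in period 0, in irregular periods, and for the unpriced classes in regular periods. For the priced classes in a regular period there are three cases:

- The workload rule never starts. The drift bound used for (21) gives a contribution $O(Ne^{-\delta L})$.
- It runs to the end of the period. Then $|\zeta_P|+H\lesssim d_2$, by Lemma 2(a), (22), and the monotonicity of the unpriced part of $H$.
- It stops early. Step 3 gives a contribution $O(1)$.

This proves the claim.

There are $O(\kappa/\sqrt N)$ periods, so the terms $D_l+d_3$ in (19) and (25) total $O(\kappa(\log N)^{3/4})$ in expectation. By Lemma 1, the terms $L\sqrt N$ in (19) obey the same bound. The remaining terms of (25) total $(K/2+o(1))\kappa\log N$. □

**Proof of Theorem 3.** Proposition 1 gives $V^\kappa_{\rm p}\ge\kappa N\varphi_*-C\kappa$.

For the upper bound, replace the workload rule as follows. At $\sigma$, interrupt all nontight services. Until $|\zeta_P|$ exceeds $d_2$, choose $(X_e)_{e\in F_y}$ so that every nonroot priced stock is zero. By (26) below, this allocation is integer valued and equals $\bar x_e+O(d_2)>0$. The root queues equal $\bar q_i+O(d_2)>0$. The allocation is therefore feasible, and $G_P=\omega=0$.

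The interruptions leave $Z$ unchanged and do not increase the unpriced part of $H$, so Lemma 3 still applies to the unpriced classes. The bound on $\zeta_P$ in Step 3 of the preceding proof holds with $\omega=0$, and Steps 1 and 5 are unchanged. Thus (25) holds without its $g$ and $g_0$ terms, and the total expected waste is $O(\kappa(\log N)^{3/4})$. □

**Proof of Theorem 4.** When $r=1$, an inner edge joins a root to the pool, and $W_e=I-\sum_{i\in\mathcal T_e}Q_i$. Under a nonidling policy, $W_e>0$ forces the root queue to be empty. Lemma 2(a) then gives $\Delta\gtrsim d_3$.

Repeat Step 3 of the proof of Theorem 1 with $h(z)=\min\{\ell,\max(\ell z,-h_e^-z)\}$. Now $uh(W_e/u)\le G+C\ell u\Delta/d_3$. Hence (17) holds with $u/d_3$ in place of $u/\nu_e$, and the error is absorbed as before. As $\ell\uparrow\infty$, $J(z)$ increases to $h_e^-(1-z)$ for $z\le0$ and to infinity for $z>0$. The same compactness argument gives $\theta[h]\uparrow h_e^-$. The proof of Lemma 1 treats each edge separately, so it applies with $h_e^-$ in place of $\theta_e$. □

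## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** If $\lambda_l$ is irregular, then $\lambda(t)$ stays within $O(d_3)$ of a tie plane throughout the period. The last assertion thus follows from (15).

If $\lambda(t)$ is regular with radius $2d_3$, then $\lambda_l$ is regular. If $\lambda_l$ is regular, then $\lambda(t)$ is regular with radius $d_3/2$. In either case the two points share a cell, and the formulas for $g$ and $g_0$ agree at them up to a factor $1+o(1)$. Rescale by $N$, writing $b'=b/N$. It suffices to estimate the integrals of these formulas against $\kappa\rho$ over the points that are regular with radius $\eta$, where $\eta$ is $2d_3/N$ or $d_3/(2N)$. In both cases $\log(1/\eta)\sim\frac12\log N$.

By the zero-waste criterion, $C_y(b')$ is cut out of the orthant by the nonnegativity of finitely many linear forms in $(\lambda,b')$:

- the flows $\nu_e$;
- the root queues;
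- forms expressing that the unpriced pools can serve all unpriced demand.

Forms of the last kind involve no priced class. Those that involve no class at all hold automatically and are omitted.

Fix an inner edge $e$. We claim that no other form vanishes identically on $\{\nu_e(\cdot,b_*)=0\}$. No form is identically zero at $b_*$, so such a form would involve exactly the classes of $\mathcal T_e$. This excludes the last two kinds. If $\nu_{e'}$ involves the same classes, then $\mathcal T_e$ and $\mathcal T_{e'}$ are nested and differ by a single pool $k$. In that case $x_e+x_{e'}=b_{*k}>0$. This proves the claim.

Let $k_\eta(s,b')$ be the surface integral of $a_e\rho/\|\nabla_\lambda\nu_e\|_2$ over the regular points of $C_y(b')$ at which $\nu_e=s$. A point is regular when every form is at least $\eta$ times the $\ell^1$ norm of its gradient. Thus $k_\eta$ is bounded, and it vanishes unless $\eta|\nabla_\lambda\nu_e|\le s\le C$.

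Let $s,\eta\to0$ within this range and let $b'\to b_*$. By the claim, the continuity of $\rho$, and dominated convergence, $k_\eta(s,b')$ tends to the coefficient $k_0$ of $\theta_e$ in (12). Integrating over the slices gives
$$\int k_\eta(s,b')\frac{ds}s=(k_0+o(1))\log(1/\eta).$$
Summing over $y$ and $e$ proves the first assertion.

Finally, consider a term $1/\max(\nu_e,\nu_{e'})$ of the rescaled $g_0$. It is bounded on the support of $\rho$ if either edge is not inner, or if both flows involve the same classes. Otherwise the two gradients are linearly independent. Since $1/\max(s,s')$ is integrable on bounded subsets of $\mathbb R_+^2$, the integral is bounded uniformly for $b'$ near $b_*$. □

**Proof of Lemma 2.** Sum the relations $Z_i=Q_i+(BX)_i$ and $b_k=I_k+(AX)_k$ over $\mathcal T_e$ with the signs $\varepsilon_{ev}$. The forest edges inside the subtree cancel, leaving
$$X_e=\sum_{i\in\mathcal T_e}\varepsilon_{ei}Z_i+\sum_{k\in\mathcal T_e}\varepsilon_{ek}b_k-W_e+O\Bigl(\sum_{j\text{ not tight}}X_j\Bigr). \tag{26}$$
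Subtracting the same identity for $\bar x$ gives
$$X_e-\bar x_e=\sum_{i\in\mathcal T_e}\varepsilon_{ei}\zeta_i+O(\omega).$$
Together with (1), this proves (a).

The drift of $\zeta_i$ is
$$\lambda_i(t)-\lambda_{l,i}-\sum_{i(j)=i}\mu_j(X_j-\bar x_j)-\gamma_i(Q_i-\bar q_i).$$
Substitute the preceding formula. For a nonroot class with parent edge $e$, the result is $-\mu_e\zeta_i$, plus a linear combination of the $\zeta_{i'}$ of its descendants, plus $O(\omega+\sqrt N)$. For a root, the same holds with $\gamma_i$ in place of $\mu_e$. Thus
$$d\zeta_P=\bigl(-\Xi\zeta_P+O(\omega+\sqrt N)\bigr)dt+dM,$$
where $\Xi$ is triangular with positive diagonal. Variation of constants proves (b).

Arrivals to $\mathcal T_e$ occur at rate $a_e+O(\sqrt N)$. Completions at its pools and abandonments from its classes move $W_e$ in the opposite direction. By (a), their total rate is within $O(\Delta)$ of its value at $(\bar x,\bar q)$. By flow balance, that value is $a_e-\nu_e$ if $v(e)$ is a class and $a_e+\nu_e$ if $v(e)$ is a pool. This proves (c). □

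**Proof of Lemma 3.** Starts under the quota rule do not change $H'$. If $X_j>\bar x_j$, completions lower $H'$ by $\min(1,X_j-\bar x_j)$ at rate $\mu_jX_j$. Thus $H'$ is nonincreasing, with drift at most $-\delta H'$.

Fix $i\in\mathcal I$. The numbers $Q_i-\bar q_i$ and $X_j-\bar x_j$, for $i(j)=i$, sum to $\zeta_i$. If $Q_i=0$, their positive parts total at most $H'$.

If $Q_i>0$, each activity of class $i$ either has $X_j>\bar x_j-1$ or belongs to a full pool. In a full pool, the total shortfall from quota is at most the total excess over quota. In situation (ii), shortfalls of class $i$ occur only in unpriced pools, whose excess is counted in $H'$. Hence $\sum_{i(j)=i}|X_j-\bar x_j|\lesssim H'+1$.

In both cases the summands of $\zeta_i$ have a common sign, up to an error $O(H'+1)$. This proves (a). It also shows that the drift of $\zeta_i$ has the form
$$\lambda_i(t)-\bar\lambda_i-\vartheta_i(t)\zeta_i+O(H'+1),\qquad\delta\le\vartheta_i(t)\le C. \tag{27}$$
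The jump rate of $\zeta_i$ is $O(N+\zeta_i^+)$.

The function $\psi(z)=(z^2+N)^{1/2}$ satisfies $|\psi'|\le1$, $\psi''\le N^{-1/2}$, and $z\psi'(z)\ge\psi(z)-\sqrt N$. By (27), the drift of $\psi(\zeta_i)$ is at most
$$-\delta\psi(\zeta_i)+|\lambda_i(t)-\bar\lambda_i|+C(\sqrt N+H').$$
Choosing $C_2$ large proves (b).

For (c), note that $\bar q_i=0$ and $\lambda_i(t)-\bar\lambda_i=-d_3+O(\sqrt N)$. Now take $\psi(z)=\eta^{-1}\log(1+e^{\eta z})$ with $\eta=d_1/N$. Then $0<\psi'\le\min(1,e^{\eta z})$ and $\psi''\le\eta\psi'$. Since $\eta N=o(d_3)$, the drift of $\psi(\zeta_i)$ is at most
$$\psi'(\zeta_i)\bigl(-d_3/2-\delta\zeta_i^++C\zeta_i^-\bigr)+CH'.$$
The bracket is positive only if $\zeta_i^-\gtrsim d_3$. There the product is at most $C\zeta_i^-e^{-\eta\zeta_i^-}=o(1)$, because $\eta d_3=(\log N)^{5/4}$. Since $\psi'\ge1/2$ on $[0,\infty)$, the drift is at most $-\delta\zeta_i^++CH'+1$.

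We have $0\le\psi(z)\le z^++\sqrt N$ and $\mathbb E_l\int H'\lesssim D_l$. It follows that $\mathbb E_l\int\zeta_i^+\lesssim D_l+\sqrt N$. Finally, the case $Q_i>0$ above shows that $Q_i\le\zeta_i^++C(H'+1)$. □
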